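# Prefetching with Finitely Many Excess Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitter and Krishnan showed that a prefetcher built from the Ziv–Lempel compressor attains, in the limit, the fault rate of the best online algorithm that knows the Markov source. We show that one prefetcher, told nothing about the source, keeps the expected *total* number of excess faults finite for every Markov source. We also determine the minimax value of this total. For sources with $s$ states, $\alpha$ pages and a multiplicative margin $\rho$ at the boundary of a cache of size $k$, it is $(c_k(\rho)+o(1))(\alpha-1)s\ln s$ as $s\to\infty$, with an explicit constant $c_k(\rho)$. The proof rests on a sharp inequality between faults and entropy. Finally, the excess can be kept finite under any limit on the number of prefetches per access, using polylogarithmic time per access and polylogarithmic memory.

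## 1 Introduction

A program stalls whenever it requests a page that is missing from its cache. A prefetcher tries to avoid these faults by loading likely pages ahead of time. If it does not know how requests are generated, it must pay some faults to learn. This paper asks how many.

Vitter and Krishnan [ViK] model the requests by a Markov source, that is, a deterministic automaton with probabilities on its transitions. Their main theorem says that the expected fault rate of a Ziv–Lempel prefetcher converges to that of the best online algorithm that knows the source. Their proof bounds the excess after $n$ accesses by $O(n\sqrt{\log\log n/\log n})$ faults.

Optimality against finite-state competitors on arbitrary sequences was established in [FMG, KrV]; see also [JoS]. Prediction with expert advice [CeL], applied to all $s$-state prefetchers, gives an excess of order $\sqrt n$. For binary Markov chains of *known* order, Merhav, Feder and Gutman [MFG] obtained a bounded excess. For unknown order, Györfi, Lugosi and Morvai [GLM] obtained $O(\sqrt{n\log n})$.

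The closest bounds that are independent of $n$ come from online classification. Suppose that one of $N$ binary classifiers gives the true labels, and that labels are flipped with probability at most $(1-\gamma)/2$ for a known $\gamma$. Ben-David, Pál and Shalev-Shwartz [BPS] bound the expected number of disagreements with the true labels by $\ln N/(1-\sqrt{1-\gamma^2})$. Wu, Grama and Szpankowski [WGS] treat many labels and general separated noise. Second-order expert algorithms [GSE, KoE] adapt to an unknown gap. When every state has a unique best cache, a bounded excess is within reach of such methods, and we do not claim that case as new. Ties violate their separation conditions, since two equally good caches produce random differences in cost forever.

We obtain a bounded excess for *all* Markov sources, with no assumption on ties, ergodicity or size. We also find the exact leading term of the minimax excess for every alphabet and cache size. To our knowledge this term is new even for two pages. There, at noise level $(1-\gamma)/2$, the bound of [BPS] charges about $2/\gamma$ excess faults per nat for small $\gamma$, and the correct charge is at most $1/\gamma$.

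As in [ViK], faults are charged to code length. However, we code a finite description of the source instead of the access sequence. No transition probability is encoded, so the code length does not grow with $n$.

Section 2 states the results, Section 3 describes the prefetchers, and Section 4 analyzes them and proves the lower bound. Section 5 treats limited I/O, a problem raised at the end of [ViK].

## 2 Source Models and Main Results

The pages are $A=\{1,\dots,\alpha\}$, and the cache size satisfies $1\le k<\alpha$. We write $\lg$ for the binary logarithm. Entropy $H$ and divergence $D$ are in nats. For a distribution $p$ on $A$, let $p_{(1)}\ge\dots\ge p_{(\alpha)}$ be its sorted entries and let $T(p)=p_{(1)}+\dots+p_{(k)}$. A $k$-set $B$ is *optimal* for $p$ if $p(B)=T(p)$.

**Definition 1** A *Markov source* $M$ has a finite state set, a start state $z_0$, a next-state function $g$, and a distribution $p_z$ on $A$ for each state $z$. It draws $\sigma_t$ from $p_{z_{t-1}}$ and moves to $z_t=g(z_{t-1},\sigma_t)$. A *prefetcher* $P$ chooses a $k$-set $B_t$ from $\sigma_1,\dots,\sigma_{t-1}$ and private randomness, and it faults if $\sigma_t\notin B_t$.

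Let $\mathit{Fault}_{P,n}$ be the fraction of the first $n$ accesses on which $P$ faults. Let $F_M(n)$ be its least expected value over prefetchers that know $M$, and let $F_M=\lim_n F_M(n)$. Then

$$R_n(P,M):=n\bigl(E\,\mathit{Fault}_{P,n}-F_M(n)\bigr)=\sum_{t=1}^n E\bigl[T(p_{z_{t-1}})-p_{z_{t-1}}(B_t)\bigr].\tag{1}$$

The terms are nonnegative. We call $R(P,M)=\sup_n R_n(P,M)$ the *excess* of $P$ on $M$.

**Definition 2** A distribution $p$ has *margin* $\rho>1$ if, whenever $p_i\ge p_{(k)}$ and $p_j\le p_{(k+1)}$, either $p_i=p_j$ or $p_i\ge\rho p_j$. It is *tie-free* if $p_{(k)}>p_{(k+1)}$. A source has either property if all its $p_z$ do. We write $\mathcal M(s,\rho)$ for the sources with at most $s$ states and margin $\rho$.

Every Markov source has some margin $\rho>1$, because it has finitely many transition probabilities. Put

$$K_s=(\alpha-1)s\ln s+3\alpha s,\qquad \gamma=\gamma(\rho)=\frac{\rho-1}{\rho+1},$$

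$$c_k(\rho)=\frac{k(\rho-1)/(k+1)}{k\rho\ln\rho-(k\rho+1)\ln\frac{k\rho+1}{k+1}}.$$

Our main results are the following two theorems.

**Theorem 1** *There is a randomized prefetcher $\mathcal U$, depending only on $\alpha$ and $k$, such that for all $s$, $\rho$, $n$ and $M\in\mathcal M(s,\rho)$,*

$$E\,\mathit{Fault}_{\mathcal U,n}\le F_M(n)+\frac{4}{\gamma n}\Bigl(K_s+2\ln\lg\frac4\gamma+2\Bigr).$$

*With probability one, $\mathcal U$ loads an optimal set at all but finitely many accesses. In particular, if $M$ is ergodic, then $\mathit{Fault}_{\mathcal U,n}\to F_M$ almost surely.*

**Theorem 2** *Fix $\alpha$, $k$ and $\rho$. As $s\to\infty$,*

$$\inf_P\ \sup_{M\in\mathcal M(s,\rho)}R(P,M)=\bigl(c_k(\rho)+o(1)\bigr)(\alpha-1)\,s\ln s .\tag{2}$$

*More precisely:*

*(a) A prefetcher $\mathcal Q_\rho$ that knows $\rho$ but not $s$ satisfies $R(\mathcal Q_\rho,M)\le c_k(\rho)(K_s+\ln2)$ for all $s$ and all $M\in\mathcal M(s,\rho)$.*

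*(b) The lower bound in (2) holds even if $P$ knows $s$ and $\rho$, and $M$ is required to be ergodic and tie-free.*

*(c) The prefetcher $\mathcal U$, which knows neither $s$ nor $\rho$, attains (2) over tie-free sources. Over all of $\mathcal M(s,\rho)$ it is within a factor $2+o(1)$ of (2).*

For example, take two pages and a cache of size one. If at each state the pages are equally likely or one has probability at least $3/4$, the minimax excess is asymptotic to $s\ln s/\ln(27/16)$. Since $c_k(\rho)\to\infty$ as $\rho\to1$, a bound that is independent of $n$ must depend on the margin.

The prefetcher $\mathcal U$ also retains a guarantee of the usual expert-advice kind, with no source and no margin.

**Corollary 1** *On every sequence of length $n$, the expected number of faults of $\mathcal U$ exceeds that of the best $s$-state prefetcher for that sequence by $O\bigl(\sqrt{n(K_s+\ln\ln 3n)}\bigr)$.*

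In our second model, at most $b$ cached pages may be replaced before each access, where $0\le b\le k$. On a fault the requested page is loaded, and the algorithm chooses a page to evict. Thus $b=k$ is the model above and $b=0$ is demand paging. Let $\mathit{OPT}_M(n)$ be the least expected number of faults of an online algorithm that knows $M$ and $n$.

**Theorem 3** *For each $\alpha$, $k$ and $b$ there is a deterministic online algorithm $\mathcal L$ with the following property. For every Markov source $M$ there is a constant $C_M$ such that, for all $n$, the expected number of faults of $\mathcal L$ is at most $\mathit{OPT}_M(n)+C_M$. For fixed $\alpha$, its memory and its time per access are $(\log n)^{O(1)}$.*

## 3 Prefetching Algorithms Based on Coding the Source

We first reduce a source to a finite description.

**Definition 3** A *type* is an ordered partition $\ell=(U,W,V)$ of $A$ such that either $|U|=k$ and $W=\emptyset$, or $|U|<k<|U|+|W|$. A $k$-set $B$ is *admissible* for $\ell$ if $U\subseteq B\subseteq U\cup W$. Let $C_\ell(\rho)$ be the polytope of distributions that are constant on $W$ and satisfy $p_i\ge\rho p_j$ whenever $i$ lies in an earlier part than $j$.

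Every $p$ with margin $\rho$ lies in some $C_\ell(\rho)$. If $p$ is tie-free, take $U$ to be its optimal set. Otherwise split the pages according to whether their probability is above, equal to, or below $p_{(k)}$. Admissible sets are optimal throughout $C_\ell(\rho)$, so $T$ is linear on this polytope.

A *hypothesis* $h$ is a deterministic automaton over $A$ with a type at each state and with all states reachable from the start state. Isomorphic hypotheses are identified. Let $\ell_t(h)$ be the type reached after reading $\sigma_1,\dots,\sigma_{t-1}$. Each $M\in\mathcal M(s,\rho)$ has a *true* hypothesis $h$ with at most $s$ states, for which $p_{z_{t-1}}\in C_{\ell_t(h)}(\rho)$ for all $t$.

Let $N_s$ count the hypotheses with exactly $s$ states, and give each the weight $w(h)=1/(s(s+1)N_s)$. These weights sum to 1. An automorphism that fixes the start state fixes every reachable state, so $N_s\le s^{\alpha s}3^{\alpha s}/(s-1)!$. Using $(s-1)!\ge(s/e)^{s-1}$ and $s^2(s+1)\le e^{s+1}$, we get

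$$\ln\frac1{w(h)}\le(\alpha-1)s\ln s+\alpha s\ln3+2s\le K_s .\tag{3}$$

**The prefetcher $\mathcal Q_\rho$.** It maintains a distribution $w_t$ on hypotheses, starting with $w_1=w$. One may view $\ln(1/w_t(h))$ as the current code length of $h$.

At time $t$, let $\omega_\ell$ be the total weight of the hypotheses with $\ell_t(h)=\ell$, and let $\delta=(t+1)^{-2}$. The prefetcher chooses a distribution $\pi$ on $k$-sets and numbers $f_\ell(i)\ge\delta$ such that

$$\sum_\ell\omega_\ell f_\ell(i)=1\quad\text{for all }i\in A,\tag{4}$$

$$T(p)-E_{B\sim\pi}\,p(B)\le c_k(\rho)\sum_i p_i\ln\frac{f_\ell(i)}{1-\delta}\quad\text{for all }\ell\text{ and }p\in C_\ell(\rho).\tag{5}$$

It draws $B_t$ from $\pi$ and then sets $w_{t+1}(h)=w_t(h)f_{\ell_t(h)}(\sigma_t)$. By (4) the weights still sum to 1. They stay positive, so the one-state hypotheses ensure that every $\omega_\ell$ is positive. Corollary 2 below shows that the required choice always exists. We fix one such choice for each history.

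**The prefetcher $\mathcal U$.** This prefetcher consults countably many *advisers*. At each time, adviser $e$ supplies a stochastic matrix $\Pi_e$ on $k$-sets, which says how it would modify a proposed cache. It has a fixed stake $\eta_e\in(0,1)$ and a varying capital $\kappa_e$.

Put $\rho_j=(2^j+1)/(2^j-1)$ for $j\ge1$, so that $\gamma(\rho_j)=2^{-j}$. Fix a distribution $\mu$ that is positive on all rationals $\rho>1$ and has $\mu(\rho_j)\ge1/(2j(j+1))$. For each rational $\rho>1$ there are two kinds of advisers.

- The *repairer* $(h,\rho)$ replaces $B$ by a set admissible for $\ell_t(h)$ that has the largest possible intersection with $B$. Its stake is $\gamma(\rho)$, and its initial capital is $w(h)\mu(\rho)/2$.
- The *follower* $(\rho,j)$, for $j\ge1$, replaces $B$ by a draw from the current distribution of $\mathcal Q_\rho$. Its stake is $2^{-j}$, and its initial capital is $2^{-j}\mu(\rho)/2$.

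The prefetcher $\mathcal U$ draws $B_t$ from a stationary distribution $\pi$ of the matrix $\sum_e\kappa_e\eta_e\Pi_e/\sum_e\kappa_e\eta_e$. It then multiplies each $\kappa_e$ by $1+\eta_e d_{e,t}(\sigma_t)$, where

$$d_{e,t}(i)=\Pr_{B\sim\pi\Pi_e}[i\in B]-\Pr_{B\sim\pi}[i\in B].$$

Stationarity gives $\sum_e\kappa_e\eta_ed_{e,t}(i)=0$ for every page $i$, so the total capital remains 1. Hence an adviser with initial capital $\kappa^0_e$ satisfies, on every sequence,

$$\sum_{t=1}^n\ln\bigl(1+\eta_ed_{e,t}(\sigma_t)\bigr)\le\ln\frac1{\kappa_e^0}.\tag{6}$$

Using a stationary distribution of modification rules is a device from the theory of internal regret [BlM]. The multiplicative update is from [CMS], and the weighting by stakes follows [GSE, KoE]. The point here is that a repairer never exchanges two pages that it considers tied, so ties cost it nothing.

## 4 Analysis of the Prefetchers

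Section 4.1 finds the exact rate of exchange between faults and code length. Section 4.2 derives the upper bounds, and Section 4.3 proves the lower bound.

### 4.1 Bounds on Compression

Suppose that the distribution of the next page is itself random. The next theorem compares the faults saved by knowing it with the nats saved by knowing it.

**Theorem 4** *Let $\mathbf p$ take finitely many values, each in some $C_\ell(\rho)$, and let $q=E\,\mathbf p$. Then*

$$E\,T(\mathbf p)-T(q)\le c_k(\rho)\bigl(H(q)-E\,H(\mathbf p)\bigr).$$

Equality is attained by the distributions of Section 4.3. The proof uses three lemmas. We abbreviate $c_u(\rho)$ to $c_u$, and "sorted" means nonincreasing.

**Lemma 1** *Suppose that $u\ge1$ entries of a distribution equal $a$ and $v\ge1$ other entries equal $b$, where $a\ge\rho b$. Replacing these entries by their mean $m$ raises the entropy by at least $u(a-m)/c_u$. Moreover, $c_u$ increases with $u$, $c_u/u$ decreases with $u$, and $c_1\le1/\gamma$.*

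*Proof:* By continuity assume $b>0$. Put $\theta=u/(u+v)$, $\beta=b/(a-b)$ and $\phi(x)=x\ln x$. The rise in entropy is

$$(u+v)\bigl(\theta\phi(a)+(1-\theta)\phi(b)-\phi(m)\bigr)=(u+v)\theta(1-\theta)(a-b)^2\,\phi[b,m,a],$$

where $\phi[b,m,a]$ is the second divided difference. Also $u(a-m)=(u+v)\theta(1-\theta)(a-b)$. Since $\phi''(x)=1/x$, the Hermite–Genocchi formula shows that the ratio of the first quantity to the second is

$$\Gamma(\beta,\theta)=\iint_{x,y\ge0,\ x+y\le1}\frac{dx\,dy}{\beta+\theta x+y}.$$

This decreases in both arguments. We have $\beta\le\beta_0:=1/(\rho-1)$ and $\theta\le u/(u+1)$. Computing the ratio directly when $a=\rho b$ and $v=1$ gives $\Gamma(\beta_0,u/(u+1))=1/c_u$. This proves the first claim and shows that $c_u$ increases.

The integrand for $u/c_u$ is $\bigl((\beta_0+y)/u+x/(u+1)\bigr)^{-1}$, which increases with $u$. Finally, Jensen's inequality gives $\Gamma(\beta_0,1/2)\ge1/(2\beta_0+1)=\gamma$. □

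Let $\mathcal I$ be a partition of the positions $1,\dots,\alpha$ into intervals. Write $y^{\mathcal I}$ for the vector obtained by averaging $y$ within each interval. This operation is linear and preserves sortedness.

**Lemma 2** *If $p\in C_\ell(\rho)$ is sorted, then $T(p)-T(p^{\mathcal I})\le c_k\bigl(H(p^{\mathcal I})-H(p)\bigr)$.*

*Proof:* We may assume that $U$, $W$ and $V$ occupy consecutive positions in that order. We average in steps. Call the fall in the sum of the first $k$ entries the *loss* of a step, and the rise in entropy its *gain*. Gains are nonnegative, and it suffices to bound each loss by $c_k$ times the gain.

An interval that does not contain both $k$ and $k+1$ has loss zero. Consider an interval containing both, and let $l\le k$ of its positions be among the first $k$. First average its intersections with $U$ and with $V$ separately. This has loss zero and preserves the ratio conditions. If $W=\emptyset$, Lemma 1 with $u=l$ finishes the proof.

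Otherwise the interval has $u$ positions in $U$ and $u'$ positions in $U\cup W$, where $u<l<u'$. If $u>0$, average these $u'$ positions. The $u$ entries from $U$ fall from some value $a$ to the mean $m$, and the others do not fall. So the loss is at most $u(a-m)$, which is at most $c_u\le c_k$ times the gain.

The first $u'$ entries of the interval now have a common value $m$, at least $\rho$ times the value of any remaining entry. If entries remain, average the whole interval, obtaining $m'$. The loss is $(l/u')\,u'(m-m')$. By Lemma 1 it is at most $(l/u')c_{u'}\le c_l\le c_k$ times the gain. □

The next lemma is a special case of the description of dominant weight polytopes in [BGH]. We include a short proof.

**Lemma 3** *Let $y$ and $q$ be sorted vectors, and put $r_j=\sum_{i\le j}(y_i-q_i)$. If all $r_j\ge0$ and $r_\alpha=0$, then $q$ is a convex combination of the vectors $y^{\mathcal I}$.*

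*Proof:* Suppose first that $y$ is strictly decreasing. The possible $q$ form a bounded polytope in the hyperplane $r_\alpha=0$. It is defined by the pairs of inequalities $r_j\ge0$ and $q_j\ge q_{j+1}$, for $1\le j<\alpha$. The two inequalities of a pair cannot both be tight, since $r_j=0$ implies

$$q_j=y_j+r_{j-1}>y_{j+1}-r_{j+1}=q_{j+1}.$$

A vertex has at least $\alpha-1$ tight inequalities, hence one from each pair. Cut the positions after every $j$ with $r_j=0$. On each resulting interval the vertex is constant and has the same sum as $y$, so the vertex is some $y^{\mathcal I}$.

For general $y$, add $\epsilon(\alpha,\alpha-1,\dots,1)$ to both vectors. Let $\epsilon\to0$ along a sequence on which the convex coefficients converge. □

*Proof of Theorem 4:* Let $\mathbf y$ be the sorted version of $\mathbf p$, and relabel the pages so that $q$ is sorted. The partial sums of $q$ are at most those of $E\,\mathbf y$. By Lemma 3 and linearity, $q=E\,\mathbf y^{\mathcal I}$ for a random partition $\mathcal I$ independent of $\mathbf y$.

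Every $\mathbf y^{\mathcal I}$ is sorted, so $T(q)=E\,T(\mathbf y^{\mathcal I})$. By concavity, $H(q)\ge E\,H(\mathbf y^{\mathcal I})$. Now apply Lemma 2 to $\mathbf y$ and take expectations. □

In the language of Russo and Van Roy [RuV], Theorem 4 is a linear form of an information-ratio bound. We convert it to an algorithm by minimax duality, following the idea of [LaG].

**Corollary 2** *For every positive distribution $\omega$ on types and every $\delta\in(0,1)$, there exist $\pi$ and $f\ge\delta$ satisfying (4) and (5).*

*Proof:* Both sides of (5) are linear in $p$ on $C_\ell(\rho)$. So it suffices to treat the finitely many pairs $(\ell,p)$ in which $p$ is a vertex of $C_\ell(\rho)$.

Let an adversary choose a distribution $\nu$ on these pairs. Its payoff is the $\nu$-average of the left side of (5) minus the right side. This payoff is linear in $\nu$. It is convex and continuous in $(\pi,f)$ on the compact convex set given by (4) and $f\ge\delta$. By the minimax theorem, it suffices to answer each $\nu$ with a payoff of at most 0.

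Draw a pair from $\nu$, let $J$ be its type, and draw a page $X$ from its distribution. Let $\mathbf p\in C_J(\rho)$ be the conditional law of $X$ given $J$, and let $q=E\,\mathbf p$. Let $\pi$ be concentrated on an optimal set for $q$. Since $T$ is linear on each polytope, the left side of (5) has average $E\,T(\mathbf p)-T(q)$. Put

$$f_\ell(i)=\delta+(1-\delta)\Pr[J=\ell\mid X=i]/\omega_\ell ,$$

with $f_\ell(i)=1$ if $q_i=0$. Then (4) holds. Writing $\nu_J$ for the law of $J$, we have

$$E\ln\frac{f_J(X)}{1-\delta}\ge I(J;X)+D(\nu_J\|\omega)\ge H(q)-E\,H(\mathbf p).$$

Theorem 4 shows that the payoff is at most 0. □

### 4.2 Bounds on Fault Rate

*Proof of Theorem 2(a):* Let $h$ be a true hypothesis. Since $w_{n+1}(h)\le1$, inequality (3) gives $\sum_{t\le n}\ln f_{\ell_t(h)}(\sigma_t)\le K_s$, where $f$ is the choice made at time $t$. Apply (5) at time $t$ with $p=p_{z_{t-1}}$, take expectations, and sum. Since $\prod_{t\ge1}(1-(t+1)^{-2})=1/2$, we obtain $R_n(\mathcal Q_\rho,M)\le c_k(\rho)(K_s+\ln2)$. □

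For $\mathcal U$, we show that every excess fault enriches the true repairer.

**Lemma 4** *If $\rho$ is rational and $M\in\mathcal M(s,\rho)$, then*

$$R(\mathcal U,M)\le2c_1(\rho)\Bigl(K_s+\ln\frac2{\mu(\rho)}\Bigr).$$

*Proof:* We claim that for $a\ge\rho b\ge0$,

$$a\ln(1+\gamma)+b\ln(1-\gamma)\ge\frac{a-b}{2c_1}.\tag{7}$$

By the definition of $c_1$,

$$\frac1{2c_1}=\frac{\rho\ln(1+\gamma)+\ln(1-\gamma)}{\rho-1}=\ln(1+\gamma)+\frac{\ln(1-\gamma^2)}{\rho-1}.$$

The first expression shows that (7) is an equality at $a=\rho b$. The second shows that its left side grows faster in $a$ than its right side.

Let $e$ be the repairer $(h,\rho)$ for a true hypothesis $h$. Fix the requests before time $t$, and write $p=p_{z_{t-1}}$ and $\ell_t(h)=(U,W,V)$. Let $B'$ be the repaired version of $B$. Match the pages $i\in B'\setminus B$ with the pages $j\in B\setminus B'$ in any way.

In each pair, $i\in U\cup W$ and $j\in W\cup V$. They are not both in $W$, for otherwise replacing $i$ by $j$ would give an admissible set closer to $B$. Hence $p_i\ge\rho p_j$. Concavity of the logarithm and (7) give

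$$\sum_ip_i\ln\bigl(1+\gamma d_{e,t}(i)\bigr)\ge E_{B\sim\pi}\sum_{(i,j)}\bigl(p_i\ln(1+\gamma)+p_j\ln(1-\gamma)\bigr)\ge\frac{T(p)-E_{B\sim\pi}\,p(B)}{2c_1}.$$

Take expectations, sum over $t$, and use (1), (3) and (6). □

*Proof of Theorem 1:* Take $j=\lceil\lg(1/\gamma)\rceil$. Then $\rho_j\le\rho$, so $M\in\mathcal M(s,\rho_j)$. Lemma 1 gives $2c_1(\rho_j)\le2^{j+1}\le4/\gamma$. Also

$$\ln(2/\mu(\rho_j))\le\ln(4j(j+1))\le2+2\ln\lg(4/\gamma).$$

Lemma 4 now gives the stated bound.

There are finitely many states and $k$-sets. So for some $\epsilon_M>0$, every nonoptimal choice has $T(p_z)-p_z(B)\ge\epsilon_M$. The expected number of such choices is at most $R(\mathcal U,M)/\epsilon_M$, and their number is therefore almost surely finite. Thus the conditional fault probability eventually equals $1-T(p_{z_{t-1}})$. The last claim follows from the ergodic theorem and the strong law for bounded martingale differences. □

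*Proof of Theorem 2(c):* Apply Lemma 4 with a rational $\rho'\in(1,\rho]$. Let $s\to\infty$ and then $\rho'\to\rho$. Since $c_1\le c_k$, this gives the factor $2+o(1)$.

Now let $M$ be tie-free. Consider a follower $e=(\rho',j)$ with stake $\eta=2^{-j}<\gamma$. Fix the past requests, write $p=p_{z_{t-1}}$, and let $U$ be the optimal set. Matching pages as before gives

$$p(B\triangle U)\le\bigl(T(p)-p(B)\bigr)/\gamma$$

for every $k$-set $B$. If $B$ and $B'$ are the caches drawn by $\mathcal U$ and $\mathcal Q_{\rho'}$, then

$$d_{e,t}(i)^2\le|d_{e,t}(i)|\le\Pr[i\in B\triangle U]+\Pr[i\in B'\triangle U].$$

Put $x=R_n(\mathcal U,M)$ and $y=R_n(\mathcal Q_{\rho'},M)$. It follows that

$$\sum_{t\le n}E\,d_{e,t}(\sigma_t)=x-y,\qquad\sum_{t\le n}E\,d_{e,t}(\sigma_t)^2\le\frac{x+y}\gamma .$$

Use $\ln(1+\xi)\ge\xi-\xi^2$, valid for $\xi\ge-1/2$, in (6). After rearranging and applying part (a), we get

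$$x\le\frac{\gamma+\eta}{\gamma-\eta}\,c_k(\rho')(K_s+\ln2)+\frac{\gamma}{\eta(\gamma-\eta)}\ln\frac{2^{j+1}}{\mu(\rho')}.$$

The last term does not depend on $n$, $s$ or $M$. Divide by $K_s$ and let $s\to\infty$. Then let $j\to\infty$ and $\rho'\to\rho$. □

*Proof of Corollary 1:* An $s$-state prefetcher is a deterministic automaton with a $k$-set at each state. It is therefore a hypothesis $h$ whose types all have $W=\emptyset$. The repairer $e=(h,\rho_j)$ always proposes this prefetcher's cache. By (3), (6) and $\ln(1+\xi)\ge\xi-\xi^2$, the difference in faults is

$$\sum_{t\le n} d_{e,t}(\sigma_t)\le2^{-j}n+2^j\bigl(K_s+\ln(4j(j+1))\bigr).$$

Put $K=K_s+\ln\ln3n$. The claim is trivial if $n\le4K$. Otherwise take $j=\lfloor\frac12\lg(n/K)\rfloor$. □

### 4.3 A Matching Lower Bound

We build a source that stores about $(\alpha-1)s$ independent pointers of about $\ln s$ nats each. Each pointer is revealed through distributions for which Theorem 4 is tight. Implied constants in this section depend only on $\alpha$, $k$ and $\rho$.

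Let $G=k\rho+\alpha-k$. For $1\le j\le k+1$, let $p^j$ give probability $\rho/G$ to each page of $\{1,\dots,k+1\}\setminus\{j\}$ and $1/G$ to every other page. These distributions are positive and tie-free, with margin $\rho$. Let $q$ be their average. For each $j$,

$$\Delta:=T(p^j)-T(q)=\frac{k(\rho-1)}{(k+1)G},\qquad I:=D(p^j\|q)=\frac{\Delta}{c_k(\rho)}.$$

For a word $y\in\{1,\dots,k+1\}^L$, write $P_y=p^{y_1}\times\dots\times p^{y_L}$. The next lemma uses the soft covering argument of information theory [Wyn, HaV].

**Lemma 5** *Let $m$ be large and $L=\lfloor(\ln m)/I\rfloor$. There are words $y^1,\dots,y^m$ of length $L$ such that, on $L$ requests drawn from $\bar P=\frac1m\sum_uP_{y^u}$, every prefetcher has at most $L\,T(q)+O(L^{3/4})$ expected hits.*

*Proof:* Choose the words independently and uniformly. Draw $X$ from $P_{y^1}$, and let $Z=\ln(P_{y^1}(X)/q^L(X))$. Then $Z$ is a sum of $L$ independent bounded variables with mean $I$.

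Given $y^1$ and $X$, every other $P_{y^u}(X)$ has mean $q^L(X)$. By symmetry and Jensen's inequality,

$$E\,D(\bar P\|q^L)\le E\ln(1+e^Z/m)\le\ln2+E|Z-LI|=O(\sqrt L).$$

Fix words that achieve this bound.

At any step, the conditional probability of a hit is at most $T(q)$ plus the total variation distance between $q$ and the conditional law of the next request. By Pinsker's inequality, the chain rule and Cauchy–Schwarz, these distances have expected sum at most $\sqrt{L\,D(\bar P\|q^L)/2}=O(L^{3/4})$. □

*Proof of Theorem 2(b):* Take $m=\lfloor s/\ln^2s\rfloor$ in Lemma 5, and put $N=s-mL$. Then $L\sim(\ln s)/I$ and $N\sim s$.

Create $N$ states that emit according to $p^1$. Use $N-1$ of their $\alpha N$ transitions to form a tree directed away from the start state, and one more as a loop at the start state. Call the remaining $(\alpha-1)N$ transitions *exits*.

For each word $y^u$, create a chain of $L$ states whose $t$th state emits according to $p^{y^u_t}$. Every page advances along the chain, and the last state returns to the start state. Direct each exit to the head of an independent, uniformly chosen chain, and delete the unused chains.

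The resulting random source $M$ is tie-free and lies in $\mathcal M(s,\rho)$. It is irreducible, and the loop makes it aperiodic. In particular, every exit is eventually used with probability one.

Fix a prefetcher $P$ and an exit. The history through the first use of that exit, including the randomness of $P$, is independent of the chain assigned to the exit. Given this history, the next $L$ requests therefore have law $\bar P$. By Lemma 5, these accesses contribute at least $L\Delta-O(L^{3/4})$ to the excess, on average over $M$.

Different exits give disjoint sets of accesses, and all other accesses contribute nonnegatively. Hence

$$E_M\,R(P,M)\ge(\alpha-1)N\bigl(L\Delta-O(L^{3/4})\bigr)=\bigl(c_k(\rho)-o(1)\bigr)(\alpha-1)s\ln s .$$

Some source in the family has at least this excess. □

## 5 The Limited I/O Model

When $b<k$, a decision affects later caches as well as the next one. For demand paging from a known Markov chain, efficient algorithms come within a constant factor of the online optimum [KPR, PaV]. General methods for combining strategies with memory give a sublinear additive loss [BlB, MOS]. We obtain an additive constant for an unknown source. The selection rule prefers the simplest candidate that fits the data, in the spirit of Cover [Cov].

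A *move* at a cache specifies a legal prefetch and, for each possible fault, an eviction. A *strategy* is a finite automaton over $A$ whose states are labeled by a cache and a move, with transitions that update the cache as the move prescribes. The following observation is standard in paging; compare [FKL].

**Lemma 6** *Starting from any cache, an algorithm can follow a simulated algorithm so that there are at most $k$ accesses at which it faults and the simulated algorithm does not.*

*Proof:* Copy every simulated prefetch of a page that is missing. Whenever a page is loaded, evict a page outside the updated simulated cache. The set of pages held only by the simulated algorithm never gains a member, and it loses one at each extra fault. □

List all strategies with state set $\{1,\dots,r\}$, with all choices of start state, in order of increasing $r$. *Epoch* $m$ consists of accesses $2^m,\dots,2^{m+1}-1$. The algorithm $\mathcal L$ begins simulating the $r$-state strategies at epoch $2^{r^2}$.

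In epoch $m+1$, it follows the first listed strategy whose fault count in epoch $m$ was within $2^{2m/3}$ of the smallest count. Until counts are available it acts arbitrarily. For fixed $\alpha$ there are $2^{O(r\log r)}$ labeled automata with at most $r$ states. Thus $O(m)$ strategies run in epoch $m$, which gives the time and memory bounds.

**Lemma 7** *For each closed irreducible class of states of $M$, there are a number $\lambda\in[0,1]$ and a function $\psi$ such that, for every $z$ in the class and every cache $B$,*

$$\lambda+\psi(z,B)=\min_{\text{moves}}E\bigl[\text{fault}+\psi(z',B')\bigr].\tag{8}$$

*Here $z'$ and $B'$ are the state and cache after one access.*

*Proof:* We use the vanishing discount method [Put]. The optimal $\beta$-discounted fault count satisfies $V_\beta(z,B)=\min E[\text{fault}+\beta V_\beta(z',B')]$ and $0\le(1-\beta)V_\beta\le1$.

By Lemma 6, changing $B$ changes $V_\beta$ by at most $k$. Fix $(z_*,B_*)$ with $z_*$ in the class. If $\tau$ is the hitting time of $z_*$ from $z$, stopping at $\tau$ gives

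$$|V_\beta(z,B)-V_\beta(z_*,B_*)|\le k+2E\tau.$$

So along some sequence $\beta\to1$, the quantities $(1-\beta)V_\beta(z_*,B_*)$ and $V_\beta-V_\beta(z_*,B_*)$ converge. Their limits $\lambda$ and $\psi$ satisfy (8). □

*Proof of Theorem 3:* Implied constants may depend on $M$. Consider the strategy with states $(z,B)$ that tracks the source and makes a minimizing move in (8), acting arbitrarily at transient $z$. It has $r=s\binom\alpha k$ states, where $s$ is the number of states of $M$. All start states are listed, so some copy of it is launched in the source's current state.

Let $\mathcal S$ be the finite set of strategies with at most $r$ states. Once they are all launched, their states and the source's state form a finite Markov chain. Let $\tau$ be the time at which this chain enters a closed irreducible class. This time has an exponential tail.

Condition on the requests through time $\tau$. The source is now in one of its own closed classes, with a value $\lambda$ from Lemma 7. Each $i\in\mathcal S$ has a long-run fault rate $\lambda_i$. By the Poisson equation for a finite irreducible chain, its fault count over any $t$ later accesses is $\lambda_it+O(1)$ plus a martingale with bounded increments. By (8), the count of *any* online algorithm is at least $\lambda t-O(1)$ plus such a martingale, with uniform bounds.

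Thus $\lambda_i\ge\lambda$ for all $i\in\mathcal S$, with equality for the correctly launched copy. Let $i_*$ be the first strategy with $\lambda_{i_*}=\lambda$.

Suppose that epoch $m$ starts after $\tau$. By Azuma's inequality, the following two statements hold except with probability $O(m)\exp(-\Omega(2^{m/3}))$:

- Every running strategy makes at least $\lambda2^m-\frac12 2^{2m/3}$ faults in the epoch.
- Every $i\in\mathcal S$ has a fault count within $\frac12 2^{2m/3}$ of $\lambda_i2^m$.

In that event $i_*$ passes the selection test. Every earlier strategy lies in $\mathcal S$ and has $\lambda_i>\lambda$, so it fails the test once $m$ exceeds a constant. The constants are uniform over the finitely many closed classes.

Let $m_*$ be the last epoch in which $\mathcal L$ does not follow $i_*$. The probability bound above and the tail bound on $\tau$ give $E\,2^{m_*}<\infty$.

By Lemma 6, the number of faults of $\mathcal L$ is at most $\tau+2^{m_*+1}+k$ plus the number made by $i_*$ at times in $(\tau,n]$. Its expectation is therefore at most $nE\lambda+O(1)$. Every online algorithm has conditional expected count at least $\lambda(n-\tau)-O(1)$, so $\mathit{OPT}_M(n)\ge nE\lambda-O(1)$. □

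## 6 Conclusions

Ignorance of a Markov source costs a prefetcher only finitely many faults in expectation. In the worst case the cost is, to leading order, the length $(\alpha-1)s\ln s$ of a description of the automaton times the exchange rate $c_k(\rho)$.

Three questions remain open. When the source has ties and the margin is also unknown, our bounds may differ by a factor of up to two. The prefetchers $\mathcal Q_\rho$ and $\mathcal U$ are defined by sums over all automata, and we make no claim that they are efficient. The algorithm $\mathcal L$ is fast for fixed $\alpha$, but its constant $C_M$ is very large, and the minimax excess under limited I/O is still to be determined.
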